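# When Is the Pump-Storage Schedule Independent of the Thermal Units?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Takriti, Birge, and Long schedule a pump-storage plant from a merit-order table, and then correct the schedule by solving unit commitment problems repeatedly. We ask when no correction is needed. We work with the Lagrangian relaxation of the demand constraints, for a system with no network, ramping, or pumping and generating rate limits. Start-up costs are constant or concave in the off-time.

Without minimum on- and off-times, and for any storage efficiency, there is an optimal solution in which the price and every unit's output move with the demand, except where the scenario tree branches. If the plant is also lossless and the demand known, one water schedule, the taut string, is optimal for every fleet. An exchange inequality characterizes the switching costs for which this holds. With minimum times L and l, the same schedule remains optimal if the reservoir fills and empties slowly enough. In general it loses at most max{L, l} − 1 periods of minimum-load cost per start-up, and this coefficient is sharp. For a plant with losses and known demand, we give an optimality test for the corresponding schedule, and conditions under which the minimum times are redundant.

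## 1 Hydro-Thermal Scheduling Problem

A pump-storage plant saves money by replacing expensive fuel with cheap fuel, and by sparing thermal units a start-up. The first saving depends only on the levels that the load takes. The second depends on their order in time and on the particular units in the system. One would therefore expect the best use of the water to change with the start-up costs.

We consider $n$ thermal units and $T$ periods. Unit $i$ is either off, with output zero, or on, with output $x^i_t\in[g_i,G_i]$, where $g_i>0$. An on period costs $f_i(x^i_t)$, where $f_i$ is non-negative, continuous, and convex. A start-up after $\tau$ off periods costs $S_i(\tau)$, where $S_i$ is non-decreasing and concave on $\{0,1,2,\dots\}$ and $S_i(0)=0$. This covers constant start-up costs and the usual exponential cooling law.

The minimum on- and off-times are $L_i$ and $l_i$, and they are not enforced beyond period $T$. The initial state is given and has lasted long enough to permit a switch in period 1. We say that there are *no minimum times* if $L_i=l_i=1$ for all $i$.

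The water level $h_t\in[0,\bar h]$ is measured by the energy that it can deliver, and $h_0$ and $h_T$ are given. The plant has efficiency $\eta\in(0,1]$. Changing the level by $\Delta_t=h_t-h_{t-1}$ adds $H(\Delta_t)=\max\{\Delta_t,\Delta_t/\eta\}$ to the demand $d_t$. The problem is to minimize the total thermal cost subject to

$$\sum_{i=1}^n x^i_t\ \ge\ \tilde d_t(h):=d_t+H(\Delta_t),\qquad t=1,\dots,T. \tag{1}$$

Takriti, Birge, and Long [11] study this model with constant start-up costs, both for known demand and on a scenario tree. They first choose $h$ using a table that gives the marginal cost as a function of the load alone. They then alternate between the unit commitment problem and the water problem until the multipliers settle. They also observe that their plant tends to pump below one demand level and to generate above another.

Such behavior is understood when the thermal cost is a sum of convex functions of the loads in single periods. Modigliani and Hohn [8] solve a production smoothing problem of this kind. Veinott [12] shows that the shortest path between two bounding paths, the *taut string*, minimizes all symmetric convex costs at once. Schoot Uiterkamp, Gerards, and Hurink [10] prove a result of this type for separable costs under general submodular constraints. Davies and Kovac [4] use the taut string to control the number of local extremes in regression. Muralidharan, Ho, and Luh [9] derive peak shaving and valley filling for inefficient storage with quadratic generating costs.

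The cost of a fleet with start-up costs is neither separable nor symmetric in the loads, so these results do not apply to it. Load smoothing is nevertheless used as a step in unit commitment heuristics, recently by Brainard, Reagan, and Regev [3]. The closest structural result that we know is due to Albers and Quedenfeld [1, Lemmas 2 and 3]. They show that servers are powered up only when the workload rises, and down only when it falls. Their servers have equal capacities, load-independent operating costs, and constant switching costs, and there is no storage.

In this paper, we ask when the water schedule can be chosen without any knowledge of the thermal units, and we answer for the Lagrangian relaxation. Sections 3 to 6 assume no minimum times. They show that prices and commitments can be chosen to follow the demand between branching points. For a lossless plant and known demand, the taut string is then optimal for every fleet, whatever its start-up costs (Proposition 6.2). Section 7 restores the minimum times for known demand, and Section 8 determines exactly which switching costs allow these conclusions.

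The proofs use equalizing transfers, as in the theory of majorization and the comonotone improvement argument of Landsberger and Meilijson [6]. With start-up costs, a general transfer can raise the cost. The new observation is that a transfer between adjacent periods cannot.

## 2 Lagrangian Relaxation on a Scenario Tree

There are finitely many demand scenarios, each with positive probability. As in [11], a *bundle* $v$ at period $t$ consists of the scenarios that share a given demand history through $t$. It has probability $P_v$ and demand $d_v$, and all decisions are indexed by bundles.

We call $(v,w)$ a *link* if $w$ is the only successor of $v$. In that case $P_v=P_w$. When the demand is known, there is one scenario and every pair $(t,t+1)$ is a link.

A *plan* for a unit assigns it a feasible state and output at every bundle. The cost of a plan is its expected cost. Relaxing (1) with multipliers $\lambda_v\ge0$ gives

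$$\mathcal L(\lambda)=\sum_vP_v\lambda_vd_v+F_0(\lambda)+\sum_{i=1}^nF_i(\lambda),$$

where

$$F_0(\lambda)=\min_h\sum_vP_v\lambda_vH(\Delta_v),\qquad F_i(\lambda)=\min_{\text{plans of }i}\Big\{\text{cost}-\sum_vP_v\lambda_vx_v\Big\}.$$

The maximizers of $\mathcal L$ are also known as convex hull prices [5].

A *mixture* is a probability distribution on finitely many plans of one unit. A plan is *in use* if its weight is positive. Given one mixture for each unit, let $X_v$ be the total mean output. Let $\Phi(e)$ be the least total mean cost subject to $X\ge e$, with $\Phi(e)=\infty$ if this is infeasible.

The mean outputs and cost of a mixture range over the convex hull of a compact set. Hence $\Phi$ is convex and lower semicontinuous, and the minimax theorem gives the standard identity [7]

$$\sup_{\lambda\ge0}\mathcal L(\lambda)=\min_h\Phi(\tilde d(h)). \tag{2}$$

We assume that the right side is finite. **Throughout the paper, "optimal" refers to this relaxed problem.**

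For known demand, a water schedule that is optimal for (2) is nearly optimal for the integer problem, by an argument of the type used in [2]. The Shapley–Folkman lemma in $\mathbb R^{T+1}$ reproduces the total outputs and cost with all but $T+1$ units following single plans. Run the remaining units at full output throughout. The result is feasible for (1) and is within $(T+1)C$ of the integer optimum, where $C$ is the largest cost of running one unit in this way. This bound does not grow with $n$.

## 3 Leveling a Single-Generator Plan

In Sections 3 to 6 there are no minimum times. To break ties, we associate with each plan the number

$$Q=E\Big[\sum_tx_t^2-\sum_J|J|^2\Big].$$

Here $J$ ranges over the maximal stretches of off periods in a scenario. The initial off-time, if any, counts as part of the first stretch.

**Lemma 3.1** *Assume no minimum times. Let $(v,w)$ be a link, and consider a plan with $x_v\ne x_w$. There is a mixture with no greater cost and strictly smaller mean $Q$, whose mean output is $(x_v+x_w)/2$ at both $v$ and $w$ and is unchanged elsewhere.*

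**Proof** There are two cases.

1. *The unit is on at both bundles.* Replace the two outputs by their average. The cost does not rise since $f_i$ is convex, and $Q$ falls.

2. *The unit is on at exactly one, with output $x$.* Give weight $1/2$ to the plan that is off at both, and $1/2$ to the plan that produces $x$ at both. The mean outputs are as required. The mean fuel cost and the mean of $\sum x_t^2$ are unchanged.

   Fix a scenario through the link. The off bundle lies in an off stretch of length $a\ge1$. On the other side of the on bundle lies an off stretch of length $b\ge0$. The first new plan merges them into a stretch of length $a+b+1$. The second leaves lengths $a-1$ and $b$. Concavity and $S_i(0)=0$ give
   $$S_i(a+b+1)\le S_i(a+1)+S_i(b),\qquad S_i(a+1)+S_i(a-1)\le2S_i(a).$$
   Therefore
   $$\tfrac12S_i(a+b+1)+\tfrac12\big[S_i(a-1)+S_i(b)\big]\le S_i(a)+S_i(b),$$
   and the mean start-up cost does not rise. If the later stretch reaches the end of the horizon, neither it nor the merged stretch is charged, and monotonicity of $S_i$ suffices.

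   Finally, the mean sum of squared lengths rises by $ab+b+1$, so $Q$ falls. ∎

We call this operation *leveling* the plan at the link. A plan with $x_v=x_w$ is left as it is.

Leveling a fraction $\theta$ of every plan in use replaces $X_v$ by $(1-\theta/2)X_v+(\theta/2)X_w$, and $X_w$ symmetrically. This map preserves the inequality $X\ge e$ when it is applied to both sides. Thus

$$\Phi(e')\le\Phi(e) \tag{3}$$

whenever $e'$ is obtained by moving $e_v$ and $e_w$ toward each other by a common amount, at most half their difference.

## 4 Direction of the Lagrange Multipliers

**Proposition 4.1** *Assume no minimum times, and let the efficiency be arbitrary. Every maximizer of $\mathcal L$ satisfies*

$$(\lambda_w-\lambda_v)(d_w-d_v)\ge0 \tag{4}$$

*at every link. If maximizers exist, the one minimizing $\sum_vP_v\lambda_v^2$ rises across a link only if the demand rises, and falls only if the demand falls.*

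**Proof** Obtain $\lambda'$ from $\lambda$ by replacing $\lambda_v$ and $\lambda_w$ by their average. The revenue of any plan at prices $\lambda'$ equals the mean revenue of its leveled mixture at prices $\lambda$. The mixture costs no more, so $F_i(\lambda)\le F_i(\lambda')$.

Given a water schedule, replace $h_v$ by the average of the levels before and after it. Both $\Delta_v$ and $\Delta_w$ then become their average. Convexity of $H$ gives $F_0(\lambda)\le F_0(\lambda')$. Hence

$$\mathcal L(\lambda')-\mathcal L(\lambda)\ \ge\ -\tfrac12P_v(\lambda_w-\lambda_v)(d_w-d_v).$$

This proves (4). If $d_v=d_w$ and $\lambda_v\ne\lambda_w$, then $\lambda'$ is a maximizer of smaller norm, which proves the second statement. ∎

Note that the proof is unchanged if there are several plants, or if each $\Delta_v$ is confined to a fixed interval by rate limits.

## 5 Optimal Commitments and Thresholds

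**Proposition 5.1** *Assume no minimum times, and let the efficiency be arbitrary. There is an optimal solution in which one of the following holds at each link $(v,w)$.*

1. *Every plan in use has the same state and output at $v$ and $w$.*
2. *$d_v\le X_v<X_w\le d_w$, and no plan in use lowers its output or shuts down.*
3. *$d_v\ge X_v>X_w\ge d_w$, and no plan in use raises its output or starts up.*

**Proof** Among the optimal solutions, choose one that minimizes the sum over the units of the mean of $Q$. It exists because the mean outputs, cost, and $Q$ of a mixture range over a compact set.

Suppose that one plan in use raises its output across the link by $\alpha>0$, while another lowers its output by $\beta>0$. The two plans may belong to the same unit. For small $\varepsilon>0$, level weight $\varepsilon\beta$ of the first and weight $\varepsilon\alpha$ of the second. Then $X$ is unchanged, the cost does not rise, and $Q$ falls. This contradicts our choice.

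So no two plans move in opposite directions. If $X_v=X_w$, no output changes, and since $g_i>0$ no state changes.

Now let $X_v<X_w$. For small $\delta>0$, leveling produces outputs $X_v+\delta$ and $X_w-\delta$, at no greater cost and with smaller $Q$. No water schedule can therefore be feasible for these outputs. We use this fact twice.

- Suppose that $X_v<d_v$. Then $\Delta_v<0$, so $h_v<\bar h$. Raising $h_v$ by $\delta$ raises $\tilde d_v$ by $\delta$ and lowers $\tilde d_w$ by at least $\delta$. This schedule is feasible for the new outputs, a contradiction.
- Suppose that $X_w>d_w$. If $X_w>\tilde d_w$, the present schedule is feasible for the new outputs. Otherwise $\Delta_w>0$, so $h_v<\bar h$. Raising $h_v$ by $\eta\delta$ lowers $\tilde d_w$ by $\delta$ and raises $\tilde d_v$ by at most $\delta$. Either way we have a contradiction.

This gives case 2. If $X_v>X_w$, exchange the roles of the two bundles and lower $h_v$ instead. This is possible because each of $\Delta_w<0$ and $\Delta_v>0$ implies $h_v>0$. ∎

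**Corollary 5.2** *In the solution of Proposition 5.1, consider a chain of links along which the demand is monotone. There are numbers $\alpha\le\beta$ such that, on the chain,*

$$X_v=\min\{\beta,\max\{\alpha,d_v\}\}.$$

**Proof** Suppose that the demand is non-decreasing; the other case is symmetric. Then $X$ is non-decreasing. Let $\alpha$ and $\beta$ be its first and last values. If $X_v<\beta$, case 2 at the next rise of $X$ gives $d_v\le X_v$. If $X_v>\alpha$, case 2 at the previous rise gives $X_v\le d_v$. The formula follows. ∎

Thus a two-threshold rule of the kind observed in [11] is optimal on each monotone stretch of demand, in spite of start-up costs and losses. The thresholds may differ from one stretch to another.

The restriction to links is necessary. Take no plant and two units with $g=G=1$, both initially off. The first costs 2 per period and starts for free. The second runs for free and costs 3 to start. Let the demand be $(1,1,1)$ with probability $1/4$, and $(1,0,0)$ otherwise.

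If the second unit is on with weight $y$ in period 1, the least cost is $3y+(2+\tfrac34)(1-y)$. So $y=0$, and in the first scenario one unit replaces the other while the demand stays constant.

## 6 Taut Water Schedule

Fix the water levels at the bundles that have several successors. For known demand there are no such bundles. A schedule with these levels is *taut* if, at every link,

$$\tilde d_v<\tilde d_w\ \Rightarrow\ h_v=\bar h,\qquad\qquad \tilde d_v>\tilde d_w\ \Rightarrow\ h_v=0. \tag{5}$$

In words, the smoothed demand rises only when the reservoir is full, and falls only when it is empty. The definition uses no thermal data.

**Lemma 6.1** *For any efficiency and any fixed levels at the branching bundles, there is exactly one taut schedule.*

**Proof** For each link, map $h_v$ to the projection of $h_v+\tilde d_w-\tilde d_v$ onto $[0,\bar h]$. Brouwer's theorem gives a fixed point, and a fixed point satisfies (5).

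Let $h$ and $h'$ be taut. Suppose that $h_t>h'_t$ on a maximal interval $a\le t\le b$ of some chain of links. On this interval $h_t>0$ and $h'_t<\bar h$. By (5),

$$\tilde d_a(h)\le\tilde d_{b+1}(h),\qquad \tilde d_a(h')\ge\tilde d_{b+1}(h').$$

Since $H$ is strictly increasing, maximality gives $\tilde d_a(h)>\tilde d_a(h')$ and $\tilde d_{b+1}(h)<\tilde d_{b+1}(h')$. These four inequalities are inconsistent. ∎

We denote the taut schedule by $h^*$.

### 6.1 Lossless Plant

**Proposition 6.2** *Assume no minimum times and $\eta=1$. For known demand, $h^*$ is optimal for every fleet. On a scenario tree, it is optimal for every fleet among the schedules with the same levels at the branching bundles.*

**Proof** Among the minimizers of $\Phi(\tilde d(h))$ with the given levels, choose one that minimizes $\sum_vP_v\tilde d_v^2$.

Suppose that $\tilde d_v<\tilde d_w$ and $h_v<\bar h$ at some link. A small increase in $h_v$ moves $\tilde d_v$ and $\tilde d_w$ toward each other by the same amount. By (3) the cost does not rise, while the sum of squares falls. This is a contradiction. The second implication in (5) follows in the same way, so the chosen schedule is $h^*$. ∎

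Note that for $\eta=1$ and known demand, $h^*$ is the classical taut string. It minimizes $\sum_t\tilde d_t^2$ and can be computed in $O(T\log T)$ time [10]. By [12], it also solves the first water problem of [11] for every non-decreasing marginal cost table. Under the present assumptions, if that problem is solved without discretization and ties are broken in favor of $h^*$, the later iterations cannot lower the relaxed cost.

On a tree, only the levels at the branching bundles need to depend on the fleet. For the sixteen-scenario weekly tree in [11], these are 5 of the 1,304 free hourly levels.

### 6.2 Plant with Losses

When $\eta<1$, a pumping cycle may not pay for its losses. The next result shows that one price comparison for each reversal of the plant is enough to rule this out.

**Proposition 6.3** *Assume no minimum times and known demand. Let $e=\tilde d(h^*)$. Suppose that the dual of the purely thermal problem with demand $e$ has a maximizer, and let $\lambda$ be the one of least norm. Suppose also that*

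$$\lambda_p\le\eta\lambda_q \tag{6}$$

*whenever $h^*$ pumps in period $p$, generates in period $q$, and is idle between them, in either order. Then $h^*$ is optimal.*

**Proof** By Proposition 4.1 and (5), $\lambda$ rises only when the reservoir is full, and falls only when it is empty. We construct a sequence $\mu$ with the same property such that $\mu_t=\lambda_t/\eta$ when the plant pumps, $\mu_t=\lambda_t$ when it generates, and $\lambda_t\le\mu_t\le\lambda_t/\eta$ when it is idle.

Between consecutive active periods of the same kind, keep the same multiple of $\lambda$. Do likewise before the first active period and after the last. If the plant is never active, take $\mu=\lambda$.

Between $p$ and $q$ as in (6), put $\mu_t=\max\{\lambda_t,\lambda_p/\eta\}$. This has the required values at $p$ and $q$, and it moves only in the direction in which $\lambda$ moves. If $p<q$, the reservoir is not empty between them, and if $q<p$, it is not full. In both cases $\lambda_t\ge\lambda_p$, so $\mu_t\le\lambda_t/\eta$.

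Now $\lambda$ is a subgradient of $\Phi$ at $e$, and $\mu_t$ is a subgradient of $\lambda_tH$ at $\Delta^*_t$. For any schedule $h$,

$$\Phi(\tilde d(h))-\Phi(e)\ \ge\ \sum_t\mu_t(\Delta_t-\Delta^*_t)=\sum_{t<T}(\mu_t-\mu_{t+1})(h_t-h^*_t)\ \ge\ 0.\qquad∎$$

If $\Phi$ is differentiable at $e$, condition (6) is also necessary. When it fails, pumping and generating slightly less in periods $p$ and $q$ lowers the cost.

## 7 Minimum On-Time and Off-Time

In this section the demand is known. A *run* is a stretch of on periods between a start-up and the next shut-down. A *gap* is a stretch of off periods between a shut-down and the next start-up. A plan obeys the minimum times if its runs have length at least $L_i$ and its gaps have length at least $l_i$.

### 7.1 Redundancy of the Minimum Times

Let $L=\max_iL_i$ and $l=\max_il_i$. A water schedule is *slow* if, for all $0\le r<s<T$:

- $s-r\ge L$ whenever $h_s=0$ and either $h_r=\bar h$ or $r=0$;
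- $s-r\ge l$ whenever $h_s=\bar h$ and either $h_r=0$ or $r=0$.

Let $D=\max_td_t-\min_td_t$. We will also use the condition

$$(L-1)D\ <\ h_0\ <\ \bar h-\eta(l-1)D. \tag{7}$$

Under (7), every schedule with $-D\le\Delta_t\le\eta D$ for $t<T$ is slow.

**Proposition 7.1** *Assume known demand. If $h^*$ is slow, or if (7) holds, the minimum times do not change $\Phi(\tilde d(h^*))$. If in addition $\eta=1$, then $h^*$ is optimal for every fleet with $L_i\le L$ and $l_i\le l$.*

**Proof** Let $e=\tilde d(h^*)$. Drop the minimum times. If the thermal problem with demand $e$ is then infeasible, the first claim is trivial. Otherwise apply Proposition 5.1 to it with no plant. After period 1, the plans in use start up only when $e$ rises, and shut down only when $e$ falls.

By (5), a run $[a,b]$ has $h^*_b=0$ and either $h^*_{a-1}=\bar h$ or $a=1$. If $h^*$ is slow, the run has length at least $L$. In the same way, every gap has length at least $l$.

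Suppose instead that (7) holds. If $e$ is constant, no plan switches after period 1. Otherwise every value of $e$ is taken next to a change. At a rise, (5) gives $\Delta_t\ge0\ge\Delta_{t+1}$, hence $d_t\le e_t<e_{t+1}\le d_{t+1}$. A fall is symmetric. Thus $|e_t-d_t|\le D$ for all $t$, and $h^*$ is slow.

Imposing minimum times cannot lower the cost of any other schedule. The last statement therefore follows from Proposition 6.2. ∎

A plant with losses can make the minimum times redundant even when the taut schedule is not optimal. It suffices that a start-up cost more than the losses incurred in avoiding it.

**Proposition 7.2** *Assume known demand and constant start-up costs. Suppose that every unit with $\max\{L_i,l_i\}>1$ satisfies*

$$S_i>(1-\eta)f_i(G_i)\max\{(L_i-1)/\eta,\ l_i-1\}. \tag{8}$$

*Consider any optimal solution of the problem without minimum times. If its water schedule is slow, every plan in use obeys the minimum times.*

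**Proof** For $p<q$, say that period $p$ *can supply* period $q$ if $h_s<\bar h$ for $p\le s<q$. For $q<p$, say so if $h_s>0$ for $q\le s<p$. Raising these levels by a small $\delta$ in the first case, or lowering them in the second, lowers $\tilde d_q$ by at least $\delta$ and raises $\tilde d_p$ by at most $\delta/\eta$. Small moves of this kind can be combined when no period is both a supplier and a receiver.

Let $\kappa$ be the minimum of $f_i(x)/x$ on $[g_i,G_i]$, attained at $x=z$. Then $\kappa G_i\le f_i(G_i)$. A plan in use can violate the minimum times in two ways.

1. *It has a run $[a,b]$ shorter than $L_i$.* Each $t\in[a,b]$ can be supplied by period $a-1$ or period $b+1$. Otherwise $h_s=0$ for some $s\in[t,b]$, and either $a=1$ or $h_r=\bar h$ for some $r\in[a-1,t-1]$. This contradicts slowness.

   Let $W\le(L_i-1)G_i$ be the energy produced in the run. Delete the run from a small weight $\varepsilon$ of the plan, saving at least $\varepsilon(S_i+\kappa W)$. The missing energy can be supplied from a total of $\varepsilon W/\eta$ in periods $a-1$ and $b+1$.

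   To produce this amount, move further weight to copies of the plan in which the run is prolonged by one period at output $z$. This adds no start-up and costs at most $\kappa\varepsilon W/\eta$. The net change is at most $\varepsilon[\kappa W(1-\eta)/\eta-S_i]$, which is negative by (8).

2. *It has a gap $[a,b]$ shorter than $l_i$.* Each $t\in[a,b]$ can supply period $a-1$ or period $b+1$. Otherwise $h_s=\bar h$ for some $s\in[t,b]$, and either $a=1$ or $h_r=0$ for some $r\in[a-1,t-1]$. This again contradicts slowness.

   Fill the gap at output $z$ in a small weight $\varepsilon$ of the plan. With $W=(b-a+1)z$, the cost changes by $\varepsilon(\kappa W-S_i)$. The surplus can be used to lower $\tilde d$ in periods $a-1$ and $b+1$ by a total of at least $\eta\varepsilon W$.

   Remove this much output by moving weight to copies of the plan that are off in the period concerned. This adds no start-up and saves at least $\kappa\eta\varepsilon W$. The net change is at most $\varepsilon[(1-\eta)\kappa W-S_i]$, which is negative by (8).

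Both cases contradict optimality. ∎

**Corollary 7.3** *Assume known demand, constant start-up costs, (7), and (8). Then the minimum times do not change the value of (2), and Proposition 5.1 and Corollary 5.2 hold with the minimum times imposed.*

**Proof** Take the solution of Proposition 5.1 without minimum times. If $X$ is constant, no plan switches after period 1. Otherwise every value of $X$ is taken next to a change, so $|X_t-d_t|\le D$.

Keep the initial and terminal levels, and put

$$h'_t=\min\{\bar h,\ h'_{t-1}+H^{-1}(X_t-d_t)\},\qquad 0<t<T.$$

By induction $h'_t\ge h_t$, so $h'$ is feasible with the same mixtures. Its increments before period $T$ lie in $[-D,\eta D]$. Hence $h'$ is slow, and Proposition 7.2 applies. ∎

### 7.2 Worst-Case Loss Estimation

**Proposition 7.4** *Assume known demand and $\eta=1$, with any reservoir and any minimum times. Let $M_i=\max\{L_i,l_i\}$. Consider a feasible solution of (2) with cost $Z$, in which unit $i$ starts $N_i$ times on average. Then*

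$$\Phi(\tilde d(h^*))\ \le\ Z+\sum_{i=1}^n(M_i-1)f_i(g_i)N_i.$$

*The coefficient $M_i-1$ cannot be reduced for any pair of minimum times.*

**Proof** Form an auxiliary fleet by dropping the minimum times and adding $(M_i-1)f_i(g_i)$ to every start-up cost of unit $i$. The new start-up costs are still concave. Let $\Phi^+$ be the cost function of this fleet.

By Proposition 6.2, $\Phi^+(\tilde d(h^*))$ is at most the right side of the claimed inequality. It remains to show that $\Phi\le\Phi^+$. We repair an arbitrary plan by adding on periods at output $g_i$, charging at most $M_i-1$ of them to each original start-up.

First fill every gap shorter than $M_i$, and charge it to the start-up that is removed. Then go through the runs from left to right. For a run shorter than $L_i$ there are two cases.

- No start-up follows it, or the next gap has length at least $L_i+l_i-1$. Prolong the run to length $L_i$, or to the end of the horizon if that comes first. Charge this to its own start-up. The next gap, if any, still has length at least $l_i$.
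- The next gap has length at most $L_i+l_i-2\le2(M_i-1)$. Fill it, and split the charge between the run's start-up and the start-up that is removed. The gap had length at least $M_i$, so the merged stretch needs no further repair.

The repaired plan obeys the minimum times and has no smaller output. No start-up is added, and none is preceded by a longer off stretch than before. Thus $\Phi\le\Phi^+$.

For sharpness, take one unit with $g=G=1$, cost 1 per period, no start-up cost, and minimum times $L$ and $l$.

1. *On-time.* The unit is initially off, $d=(L,0,\dots,0)$, $T>L$, and $\bar h=h_0=h_T=L-1$. Emptying the reservoir in period 1 and refilling it during a single run of length $L$ gives $Z=L$ and $N=1$.

   The taut schedule has $\tilde d_1=1$, and $\tilde d_t=(L-1)/(T-1)$ afterward. Every plan in use must be on for the first $L$ periods. The excess cost is therefore at least $(T-L)(L-1)/(T-1)$, which tends to $L-1$ as $T$ grows.

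2. *Off-time.* The unit is initially on, $T=l+k$, and $\bar h=h_0=h_T=1$. The demand is zero before period $l$ and $k/(k+1)$ from then on. Serving period $l$ from the reservoir and running for the last $k$ periods gives $Z=k$ and $N=1$.

   The taut schedule keeps the reservoir full. A plan that is on in period $l$ must have been on in all earlier periods. The excess cost is therefore at least $(l-1)k/(k+1)$, which tends to $l-1$ as $k$ grows. ∎

## 8 General Switching Costs

We now determine exactly which property of the start-up costs is responsible for Propositions 4.1 and 6.2. Let the demand be known. Replace the start-up costs and minimum times of a unit by an arbitrary *switching cost* $c:\{0,1\}^T\to[0,\infty]$ on its state sequences, with $c(1,\dots,1)<\infty$. Given $t<T$, let $u^{jk}$ denote the sequence $u$ with $(u_t,u_{t+1})$ replaced by $(j,k)$.

**Proposition 8.1** *For known demand, the following are equivalent.*

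1. *Whenever $c(u)<\infty$ and $u_t\ne u_{t+1}$,*
$$\min\{c(u^{00})+c(u^{11}),\ c(u^{01})+c(u^{10})\}\le2c(u). \tag{9}$$
2. *In every system whose units each have switching cost $c$ or zero, every maximizer of $\mathcal L$ satisfies (4).*
3. *In every such system with $\eta=1$, the taut schedule is optimal.*

**Proof** Suppose that (9) holds. A plan with $u_t\ne u_{t+1}$ can then be leveled at no greater cost. If the first sum is the smaller, use the mixture of Lemma 3.1. Otherwise mix the plan equally with the plan in which periods $t$ and $t+1$ are interchanged. The proofs of Propositions 4.1 and 6.2 do not use $Q$, so statements 2 and 3 follow.

Suppose that (9) fails at $u$ and $t$. Let $\{p,q\}=\{t,t+1\}$, with $u_p=1$ and $u_q=0$. Let $u'$ be $u$ with these entries interchanged, so that $c(u')>c(u)$. Take one unit with $g=G=1$, switching cost $c$, and cost $\varphi$ per period. Let $e$ agree with $u$ except that $e_p=3/4$ and $e_q=1/4$.

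We claim that $\Phi(e)>\varphi\sum_su_s+c(u)$ for large $\varphi$. Otherwise, for arbitrarily large $\varphi$, some mixture covers $e$ with mean switching cost at most $c(u)$ and total surplus at most $c(u)/\varphi$. A limit of these mixtures has mean exactly $e$ and mean switching cost at most $c(u)$.

Such a mixture uses only the four sequences $u^{jk}$. For some $y\in[0,1/4]$, it gives weight $y$ to each of $u^{00}$ and $u^{11}$, weight $1/4-y$ to $u'$, and the rest to $u$. Its mean switching cost exceeds $c(u)$ by

$$y\,[c(u^{00})+c(u^{11})-2c(u)]+(\tfrac14-y)[c(u')-c(u)]>0,$$

where a term of weight zero is omitted. This contradiction proves the claim. Fix such a $\varphi$, so that $\Phi(e)>\Phi(u)$.

With demand $e$ and no plant, (2) is a feasible linear program, so $\mathcal L$ has a maximizer. Every maximizer satisfies $\Phi(u)\ge\Phi(e)+(\lambda_p-\lambda_q)/4$. Hence $\lambda_p<\lambda_q$ although $e_p>e_q$, and statement 2 fails.

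Next add a lossless plant with $\bar h=1$ and $h_0=h_T=0$. For $0<s<T$, put $h_s=1$ if $e_s<e_{s+1}$, and $h_s=0$ otherwise. Add a cost-free unit with $g=G=1$, and take the demand $d_s=1+e_s-\Delta_s\ge0$.

Then $h$ is taut and costs $\Phi(e)$. Moving $h_t$ by $1/4$ into the interior of $[0,1]$ gives a schedule that costs $\Phi(u)$. So statement 3 fails. ∎

Note that a minimum on-time $L\ge2$ violates (9) at the end of a run of length exactly $L$. A minimum off-time $l\ge2$ violates it at the end of a gap of length exactly $l$. Some condition on the reservoir is therefore needed in Proposition 7.1.

The common two-step start-up cost also violates (9), if the hot-start cost is positive and applies up to an off-time of at least two periods. The violation occurs at the beginning of the longest gap that still allows a hot start. Replacing a concave cooling curve by such a step can thus make the price move against the demand.

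## 9 Conclusions

In the Lagrangian relaxation with known demand and no minimum times, a lossless pump-storage plant can be scheduled optimally without any thermal data. Start-up costs change which units run and what the prices are, but the taut string remains optimal. The exchange inequality (9) is the exact condition for this. With minimum times, the same schedule is optimal whenever it is slow, and Proposition 7.4 gives its sharp worst-case loss otherwise.

With losses or uncertainty, we do not obtain one schedule for all fleets. In the absence of minimum times, prices and commitments can still be chosen to follow the demand between branching points, and two thresholds describe each monotone stretch. The results do not cover ramping limits, networks, or minimum times on a branching tree. For the integer problem, they give only the additive guarantee of Section 2.
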